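\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Safe and Smooth Platoon Crossing at an Unsignalized Intersection: A Short Proof of Local Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hu, Pei, Ahmed and Jayawardhana: their distributed controller brings $2N+1$ vehicles, started near equal spacing on a closed path with one central intersection, to a \emph{safe-} and \emph{smooth-crossing platoon} at an exponential rate. In terms of position offsets, the repulsion at the intersection is an \emph{attraction} between two vehicles, so a maximum principle and a sum of squares replace the analysis of switching matrices. The theorem is obtained under its original initial conditions, gain condition and switching sequence, in which, as in the original derivation, the vehicle due to pass next is the nearer one. If the initial spacing errors are below $\pi/(N(2N+1))$, neither the gain condition nor the switching sequence is needed. The original hypotheses imply this bound for $N\ge4$. Finally, an example shows that the bound is sharp, and that the condition on the nearer vehicle cannot be dropped for $N\le3$.
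\end{abstract}

\section{Introduction}

Automated vehicles can share an intersection without traffic signals if they regulate their distances to the conflict point as a platoon regulates its gaps \cite{medina}. On a closed path that crosses itself, every vehicle keeps returning to that point. Spacing control and collision avoidance then act together forever, and one must show that they do not work against each other.

The relevant earlier work falls into three groups. \textbf{(i)} For self-intersecting paths, robots have been coordinated through their path parameters by guiding vector fields \cite{yao} and by Kuramoto dynamics on Lissajous curves \cite{boldrer}. \textbf{(ii)} For consensus systems, which include linear cyclic pursuit \cite{marshall}, two Lyapunov functions are classical: the sum of squares on balanced graphs \cite{willems,olfati}, and the largest state minus the smallest. Both tolerate switching; see \cite[Sec.~3]{moreau}. \textbf{(iii)} For a closed path with one central intersection, Hu, Pei, Ahmed and Jayawardhana \cite{hu} added to cyclic pursuit a barrier that separates the two incoming vehicles. Their Theorem~1 asserts safety and local exponential convergence.

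The proof in \cite{hu}, the only one we know, works with spacing errors. It builds a family of switching matrices, relates them by permutations, restricts them to an invariant subspace, and bounds their matrix measures. In those coordinates, however, the barrier is a perturbation that can increase the norm of the error, and its gain has to be small.

We work with the offset of each vehicle from an equally spaced moving platoon. Since the number of vehicles is odd, the nominal distances of the two incoming vehicles from the intersection differ by at least the sensing radius. Pushing them apart therefore moves them towards their nominal separation, that is, it pulls their offsets together.

\noindent\emph{Contribution:} This observation gives three results.
\begin{enumerate}
\item We prove \cite[Thm.~1]{hu} without switching matrices, reduced coordinates or matrix measures. Its switching sequence is read as in its derivation, with the nearer vehicle due to pass next (Definition~\ref{def:switch}).
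\item For initial spacing errors below $\pi/(N(2N+1))$, the same proof covers all positive gains and assumes nothing about the switching. This case contains \cite[Thm.~1]{hu} whenever $N\ge4$.
\item We show that this bound is sharp, and that for $N\le3$ the theorem fails if only the labels of the incoming vehicles are prescribed.
\end{enumerate}

The two Lyapunov functions are those of group \textbf{(ii)}. From \cite{hu} we take the parity argument, used there at equilibrium, the linearity of the active barrier, and the idea of differentiating the distance between the incoming vehicles. What we add is that the barrier is a consensus link between offsets.

\noindent\emph{Notation:} Throughout, $N\ge1$, $n=2N+1$ and $R=\pi/n$. Vehicle indices are taken modulo $n$, and $\|\cdot\|$ is the Euclidean norm.

\section{Preliminary}

\subsection{Vehicles on a Single-Intersection Closed Path}
We recall the model of \cite{hu}. The path is parametrized by a phase modulo $2\pi$, and the phases $0$ and $\pi$ both correspond to the intersection. Vehicle $i$ has phase $\theta_i\in[0,2\pi)$ and dynamics $\dot\theta_i=u_i$. Its forward gap and spacing error are
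\[
h_i=(\theta_{i+1}-\theta_i)\bmod 2\pi,\qquad e_i=h_i-2R .
\]
The \emph{incoming pair} $(j,k)$ consists of the vehicle $j$ of largest phase in $[\pi,2\pi)$ and the vehicle $k$ of largest phase in $[0,\pi)$. Their distances to the intersection differ by
\[
d=(2\pi-\theta_j)-(\pi-\theta_k)=\theta_k-\theta_j+\pi\in(-\pi,\pi).
\]

\subsection{Safe- and Smooth-Crossing Platoon}
\begin{definition}
Given a speed $v_d>0$, the vehicles achieve a safe- and smooth-crossing platoon if
\begin{description}
\item[\bf P1.] $e_i(t)\to0$ as $t\to\infty$, for all $i$;
\item[\bf P2.] $h_i(t)>0$ for all $i$ and all $t\ge0$;
\item[\bf P3.] $u_i(t)\to v_d$ as $t\to\infty$, for all $i$;
\item[\bf P4.] $d(t)\ne0$ for all $t>0$.
\end{description}
\end{definition}

\section{Controller and Offset Dynamics}

\subsection{Distributed Controller \& Switching Sequence}
For gains $k_1,k_2>0$, the controller of \cite{hu} is
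\begin{equation}\label{eq:u}
\begin{aligned}
u_i&=v_d+k_1e_i+k_2\eta_i,\\
\eta_k&=-\eta_j=\max\{R-|d|,0\}\sgn d,
\end{aligned}
\end{equation}
with $\eta_i=0$ for $i\ne j,k$. So that P4 is not built into the notion of a solution, we put $\eta=0$ when $d=0$ or the pair is undefined. A \emph{motion} is a locally absolutely continuous curve of phases modulo $2\pi$, defined for $t\ge0$, with $\dot\theta_i=u_i$ almost everywhere. Relations involving derivatives are understood almost everywhere.

Assumptions 1--3 of \cite{hu} are collected in the following one.

\begin{assumption}\label{as:init}
Initially $d\ne0$, and $h_i>0$ and $|e_i|<\epsilon$ for all $i$, where $0<k_1\epsilon<k_2R$ and $\sqrt n\,\epsilon<2R$.
\end{assumption}

\begin{definition}\label{def:switch}
A motion follows the switching sequence if there are times $0=t_0<t_1<\cdots\to\infty$ such that $(j,k)$ is constant on each $[t_l,t_{l+1})$ and, as the vehicles pass the intersection, runs through the cycle
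\begin{equation}\label{eq:cycle}
(1,N+2)\to(1,N+1)\to(n,N+1)\to(n,N)\to\cdots,
\end{equation}
and if at each $t_l$ the vehicle due to pass next is the nearer one:
\begin{equation}\label{eq:sign}
\begin{aligned}
d(t_l)&>0&&\text{if }k=j+N+1,\\
d(t_l)&<0&&\text{if }k=j+N.
\end{aligned}
\end{equation}
\end{definition}

\begin{remark}\label{rem:sign}
In \cite{hu}, the sign of $d$ is not displayed in the theorem. It is supposed throughout a representative mode, just before Eq.~(24) there, and carried to the other modes by renumbering. We ask for it only at the times $t_l$, and use it only for $N\le3$. It excludes no motion for which the theorem is true. Indeed, an interval with $k=j+N+1$ ends when $k$ reaches the intersection before $j$, so $d>0$ near its end. Likewise $d<0$ near the end if $k=j+N$. Hence \eqref{eq:cycle}, $d(0)\ne0$ and P4 together imply \eqref{eq:sign}. Section~\ref{sec:example} shows that \eqref{eq:sign} cannot be omitted.
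\end{remark}

\subsection{Position Offsets}
Suppose that $|e_i(0)|<\epsilon<2R$ for all $i$. The sum $\sum_ie_i(0)$ is a multiple of $2\pi$ of magnitude less than $2nR=2\pi$, so it is zero. We can therefore define the \emph{offsets} $x_i(t)\in\mathbb R$ by
\[
x_{i+1}(0)-x_i(0)=e_i(0),\quad \sum_ix_i(0)=0,\quad \dot x_i=u_i-v_d .
\]
Let $D=\max_ix_i-\min_ix_i$. Any two indices are at most $N$ steps apart on the cycle, so
\begin{equation}\label{eq:D0}
D(0)<N\epsilon .
\end{equation}
At all times $h_i\equiv2R+x_{i+1}-x_i\pmod{2\pi}$. Summing from $j$ to $k-1$ and adding $\pi=nR$ gives
\begin{equation}\label{eq:d}
d=mR+x_k-x_j,\qquad m\equiv2(k-j)+n\pmod{2n}.
\end{equation}
Thus $mR$ is the nominal value of $d$, and the integer $m$ is \emph{odd}. We call a state \emph{ordered} if $D<2R$, the incoming pair is defined, and $md>0$.

\section{Main Results}

Case (a) of the next theorem is \cite[Thm.~1]{hu}.

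\begin{theorem}\label{thm:main}
Let $k_1,k_2>0$ and $\lambda=k_1(1-\cos2R)$. Suppose that a motion under \eqref{eq:u} satisfies one of the following:
\begin{enumerate}
\item[(a)] Assumption~\ref{as:init} holds, the motion follows the switching sequence of Definition~\ref{def:switch}, and for some $c>0$,
\begin{equation}\label{eq:gain}
k_2<\frac{\lambda-c}{\sqrt{N+1}-1};
\end{equation}
\item[(b)] $|e_i(0)|<\epsilon\le R/N$ for all $i$.
\end{enumerate}
Then P1--P4 hold, and for all $i$ and $t\ge0$,
\begin{equation}\label{eq:rate}
\max\Big\{\|e(t)\|,\frac{|u_i(t)-v_d|}{k_1+k_2}\Big\}
\le\frac{\|e(0)\|}{\sin R}\exp(-\lambda t).
\end{equation}
\end{theorem}

In both cases $\epsilon<2R$, so the offsets are defined. Two lemmas describe the motion while it is ordered. The proof of the theorem then checks that it stays ordered.

\subsection{Reduction to a Consensus System}

\begin{lemma}\label{lem:link}
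Every state with $D<R$ is ordered. In an ordered state, $h_i>0$, $e_i=x_{i+1}-x_i$, and
\begin{equation}\label{eq:x}
\begin{aligned}
u_i-v_d&=k_1(x_{i+1}-x_i)+k_2\eta_i,\\
\eta_k&=-\eta_j=w(x_j-x_k),
\end{aligned}
\end{equation}
where $w=1$ if $|d|<R$ and $w=0$ otherwise.
\end{lemma}

\begin{proof}
If $D<2R$, then $2R+x_{i+1}-x_i\in(0,4R)\subset(0,2\pi)$, so this number equals $h_i$. The gaps are then positive and sum to $2\pi$, so the phases are distinct. If $D<R$, all gaps are below $3R\le\pi$, so both halves of the path are occupied. Since $|m|\ge1$, \eqref{eq:d} then gives $md>0$.

Now take an ordered state. If $|d|\ge R$, then $\eta=0$. Otherwise $|m|R\le|d|+D<3R$. As $m$ is odd and $md>0$, we get $m=\sgn d$, and $\eta_k=mR-d=x_j-x_k$.
\end{proof}

\subsection{The Convergence of the Offsets}
We use the discrete Wirtinger inequality \cite{schoenberg,fan}: if $y\in\mathbb R^n$ and $\sum_iy_i=0$, then
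\begin{equation}\label{eq:W}
\sum_i(y_{i+1}-y_i)^2\ge4\sin^2(\pi/n)\,\|y\|^2 .
\end{equation}
It holds because differencing multiplies the $p$-th Fourier coefficient, $1\le p<n$, by a number of modulus $2\sin(\pi p/n)$.

\begin{lemma}\label{lem:lyap}
If the motion is ordered on $[0,T)$, then $D(t)\le D(0)$ and $\|x(t)\|\le\|x(0)\|\exp(-\lambda t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:x}, $\dot x_i\le0$ whenever $x_i$ is a largest offset. The function $\max_ix_i$ is absolutely continuous, and almost everywhere its derivative is that of a largest offset. Hence it does not increase. Likewise $\min_ix_i$ does not decrease.

Summing \eqref{eq:x} shows that $\sum_ix_i$ stays zero. By \eqref{eq:x}, \eqref{eq:W} and $\lambda=2k_1\sin^2R$,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2
&=-\frac{k_1}2\sum_i(x_{i+1}-x_i)^2-k_2w(x_k-x_j)^2\\
&\le-\lambda\|x\|^2.\qedhere
\end{align*}
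\end{proof}

\subsection{Safe- and Smooth-Crossing Platoon}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that the motion is always ordered. Indeed, $md>0$ then gives P4, and Lemma~\ref{lem:link} gives P2 together with
\[
\|e\|\le2\|x\|,\qquad \frac{|u_i-v_d|}{k_1+k_2}\le D\le2\|x\| .
\]
Since $2\|x(0)\|\le\|e(0)\|/\sin R$ by \eqref{eq:W}, Lemma~\ref{lem:lyap} yields \eqref{eq:rate}, hence P1 and P3.

\textbf{Step 1: Case (b).} By \eqref{eq:D0}, $D(0)<R$. If $D$ first reached $R$ at a time $T$, the motion would be ordered on $[0,T)$ by Lemma~\ref{lem:link}, and Lemma~\ref{lem:lyap} would give $D(T)\le D(0)<R$. So $D<R$ forever, and the motion is ordered.

\textbf{Step 2: Case (a), $N\ge4$.} For every $N\ge3$, Assumption~\ref{as:init} and \eqref{eq:gain} give
\begin{equation}\label{eq:size}
\frac{N\epsilon}R<\frac{Nk_2}{k_1}<N(1-\cos2R)\le2NR^2<\frac{20N}{(2N+1)^2}.
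\end{equation}
For $N\ge4$ the right side is at most $80/81$, so (b) holds.

\textbf{Step 3: Case (a), $N\le3$.} Here $N\epsilon<2R$, by \eqref{eq:size} if $N=3$ and by $N\le\sqrt n$ if $N\le2$. Suppose inductively that the motion is ordered on $[0,t_l)$, so that $D(t_l)\le D(0)<2R$. By \eqref{eq:d}, modulo $2n$ we have $m\equiv1$ if $k=j+N+1$ and $m\equiv-1$ if $k=j+N$. At $t_l$ also $|m|\le(|d|+D)/R<n+2\le2n-1$. Hence $m=1$ or $m=-1$, respectively, and the state at $t_l$ is ordered by \eqref{eq:sign}.

On $[t_l,t_{l+1})$, $d$ is continuous and so $m$ is constant. Put $g=md=R+m(x_k-x_j)$, and suppose that $T$ is the first time in this interval at which the state is not ordered. Lemma~\ref{lem:lyap} gives $D<N\epsilon<2R$ up to time $T$, so $g(T)=0$ and $g>0$ on $[t_l,T)$. Just before $T$ we have $w=1$, and \eqref{eq:x} gives
\begin{align*}
\dot g&=(k_1+2k_2)(R-g)+k_1m(x_{k+1}-x_{j+1})\\
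&\ge(k_1+2k_2)(R-g)-k_1N\epsilon .
\end{align*}
Since $k_2R>k_1\epsilon$, the limit of the last line as $t\uparrow T$ exceeds $k_1(R-(N-2)\epsilon)$. This is positive because $(N-2)\epsilon\le N\epsilon/3<R$. So $g$ is positive and increasing just before $T$, contradicting $g(T)=0$. The motion is therefore ordered on $[0,t_{l+1})$, which completes the induction.
\end{proof}

Nothing below is needed for Theorem~\ref{thm:main}.

\begin{remark}[Existence]\label{rem:exist}
Like \cite[Thm.~1]{hu}, Theorem~\ref{thm:main} concerns a given motion. If $D(0)<R$ and $v_d>(k_1+k_2)D(0)$, there is one, and it follows the switching sequence. For a fixed pair, the vector field is Lipschitz on $\{D<R\}$. Solve until a vehicle reaches the intersection, update the pair, and repeat. By Step~1, $|u_i-v_d|\le(k_1+k_2)D(0)<v_d$, so the crossings are forward, recur forever and do not accumulate. Also $-h_k<d<h_j$ by the choice of $j$ and $k$. By \eqref{eq:d} this reads
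\[
(m-2)R<x_{j+1}-x_k,\qquad(m+2)R>x_j-x_{k+1},
\]
so $m=\pm1$ and $k-j\in\{N,N+1\}$ modulo $n$. Now $md>0$ gives \eqref{eq:sign}. The nearer vehicle passes first and is replaced by its follower, which gives \eqref{eq:cycle}.
\end{remark}

\begin{remark}[Constants]
The rate $\lambda$ exceeds $c$ and does not depend on $k_2$. The proof in \cite{hu} also records the bound $\|e(t)\|\le\|e(0)\|\exp(-ct)$ under \eqref{eq:gain}, which a condensed form of its computation recovers. When $w=1$ we have $m=\pm1$, so by the symmetry of \eqref{eq:x} in $j,k$ we may take $k=j+N+1$. Then \eqref{eq:x} and \eqref{eq:W} give
\[
e^\top\dot e\le-\lambda\|e\|^2+k_2w\,(a^\top e)(b^\top e),
\]
where $a^\top e=e_{j-1}-e_j-e_{k-1}+e_k$ and $b^\top e=e_j+\dots+e_{k-1}$. For $N=1$ the product is $-3e_k^2$. For $N\ge2$, the Cauchy--Schwarz inequality for $a$ and $2(b^\top e)e-\|e\|^2b$ (Buzano's inequality) bounds it by
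\[
\tfrac12(\|a\|\|b\|+a^\top b)\|e\|^2=(\sqrt{N+1}-1)\|e\|^2 .
\]
Thus $e^\top\dot e\le-c\|e\|^2$.
\end{remark}

\section{An Example}\label{sec:example}

The value of $d$ jumps when the incoming pair changes, and the barrier cannot stop it from jumping to zero.

\begin{proposition}\label{prop:sharp}
Let $N\ge1$, $k_1,k_2>0$, $v_d>(k_1+k_2)R$ and $\epsilon>R/N$. There is a motion with $d(0)\ne0$, $h_i(0)>0$ and $|e_i(0)|<\epsilon$ for all $i$, whose incoming pair runs through \eqref{eq:cycle}, and which violates P4.
\end{proposition}

\begin{proof}
Consider the state with $\theta_{N+2}=\pi$, with $h_i=\pi/N$ for $1\le i\le N$, and with $h_i=\pi/(N+1)$ for the other $i$. The corresponding errors are $R/N$ and $-R/(N+1)$. The incoming pair is $(1,N+1)$. Both vehicles are at distance $\pi/(N+1)$ from the intersection, so $d=0$.

Solve $\dot\theta_i=v_d+k_1e_i$ backward from this state for a short time. All speeds are positive, so the pair is then $(1,N+2)$, and $d$ is close to $\pi/(N+1)>R$. The barrier is off, so this arc solves \eqref{eq:u}. By continuity, its starting point satisfies the required initial conditions.

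Forward from the same state, solve \eqref{eq:x} for a short time with $(j,k)=(1,N+1)$ and $w=1$. At first $x_1$ is the unique smallest offset, $x_{N+1}=x_1+R$ is the unique largest, and $\dot x_1>0>\dot x_{N+1}$. Immediately afterwards $D<R$ and $-R<d<0$, so this arc also solves \eqref{eq:u}. Remark~\ref{rem:exist} continues it along \eqref{eq:cycle} forever.
\end{proof}

Hence the bound $R/N$ in case (b) is sharp. For $N=1,2,3$, take $\epsilon=1.05R/N$ and $k_2=1.1k_1/N$. These values satisfy Assumption~\ref{as:init}. They also satisfy \eqref{eq:gain} for small $c$, since $(1-\cos2R)/(\sqrt{N+1}-1)$ exceeds $3.6$, $0.94$ and $0.37$, respectively. So for $N\le3$, case (a) is false without \eqref{eq:sign}.

\section{Conclusion}

Near equal spacing, the controller of \cite{hu} is a consensus protocol for position offsets on a directed ring with one switching undirected link. This gives a short proof of its local stability theorem. It also shows that, for initial spacing errors below $\pi/(N(2N+1))$, every motion is safe and converges exponentially, whatever the positive gains. The argument relies on an odd number of vehicles and a central intersection; other layouts are not treated.

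\end{document}
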